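# THE ASYMPTOTIC COST OF A COMMON ZERO DOES NOT DEPEND ON THE NUMBER OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We consider $m\ge2$ maximal monotone operators on a Hilbert space with a common zero within distance $D$ of a given point. We count the evaluations of single resolvents, with a fixed parameter, needed to find one point at which all $m$ residuals are at most $\varepsilon$. For deterministic methods in infinite dimensions and every fixed $m$, the optimal number is $(1/4+o(1))D^2/\varepsilon^2$ as $\varepsilon\to0$. The number of operators enters our bound only through an additive term, exponential in a power of $m$, and a term of this form is unavoidable. A viscosity version of the method converges strongly.

**Keywords:** monotone operators, proximal point algorithm, common zero, oracle complexity, viscosity method.

**MSC2010:** 47H05, 47H09, 47J25, 90C60.

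## 1. Introduction

Let $T_1,\dots,T_m$ be maximal monotone operators on a real Hilbert space $H$, and suppose that $Z=\bigcap_iT_i^{-1}(0)\ne\emptyset$. Fix $r>0$ and put $J_i=(I+rT_i)^{-1}$. We call $x$ an *$\varepsilon$-solution* if
$$\max_{1\le i\le m}\|x-J_ix\|\le\varepsilon .$$

For one operator, Rockafellar's proximal point algorithm [1] converges weakly to a zero, and Xu [2] obtained strong convergence by adding an anchor. Eslamian [3] combined this approach with Moudafi's viscosity method [4] to treat a finite family. With a constant parameter and no errors, his algorithm is
$$x_{n+1}=a_{n,0}f(x_n)+\sum_{i=1}^m a_{n,i}J_ix_n, \tag{1.1}$$
where $f$ is a contraction. Each step evaluates all $m$ resolvents. We ask how much of this expense is necessary.

A *method* is a deterministic rule that chooses an index $i$ and a point $y$, receives $J_iy$, repeats this, and finally returns a point. Only these evaluations are counted. For infinite-dimensional $H$, let $N(m,\kappa)$ be the least number of evaluations with which a method, given $u\in H$, finds an $\varepsilon$-solution for every family with $\operatorname{dist}(u,Z)\le\kappa\varepsilon$. By scaling and translation, this number does not depend on $\varepsilon$ or $u$.

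For $m=1$ the answer is of order $\kappa$, by Lieder [5] and Park and Ryu [6]. For a family, the classical rule of applying the resolvent with the largest residual gives $N(m,\kappa)\le m(\kappa^2+1)$; see [7] for recent work on this rule. Rates for Halpern iterations under additional error bounds are given in [8]. Carmon, Jambulapati, Jin and Sidford [9] reduced the dependence on $m$ in randomized minimization of a maximum of $m$ convex functions. Their results do not apply here, because $x\mapsto\|x-J_ix\|$ need not be convex.

In this paper we prove that
$$\lim_{\kappa\to\infty}\frac{N(m,\kappa)}{\kappa^2}=\frac14\qquad\text{for every } m\ge2. \tag{1.2}$$
The lower bound is elementary, and it holds even when each query returns all $m$ resolvent values. The main result is the upper bound: at high accuracy, one well-chosen resolvent per step does as well as all $m$ together. In particular, schemes such as (1.1) lose a factor of at least $m$ asymptotically.

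Our bound contains an additive term that is exponential in a power of $m$, so the method is not meant for computation. We show that such a term is necessary, but we do not determine the best power.

Several ingredients are borrowed. We project onto accumulated half-spaces, in the spirit of [10], and average points of a monotone graph as in the transportation formula of [11]. We also use optimistic regularized minimization [12], difference variables similar to those of [13], and Blackwell's rule for choosing weights [14]. The new step is a recursion over scales in which the norm changes at each scale. It makes the errors of earlier evaluations almost constant on the region still being searched, so that later evaluations can compensate for them.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $Q_i=I-J_i$. The following facts can be found in [15]. The resolvents of maximal monotone operators are exactly the maps $(I+S)/2$ with $S:H\to H$ nonexpansive. Each $Q=Q_i$ satisfies
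$$\langle Qy-Qy',y-y'\rangle\ge\|Qy-Qy'\|^2, \tag{2.1}$$
and so is nonexpansive. If $x_n\rightharpoonup x$ and $Qx_n\to0$, then $Qx=0$.

By (2.1), an evaluation $a=Qy$ produces a closed convex set
$$\{\zeta:\langle a,y-\zeta\rangle\ge\|a\|^2\}$$
that contains $Z$. We call it the *cut* of $(y,a)$.

An equivalent Hilbert norm $|\cdot|$ on $H$ is *admissible* if $|\cdot|\ge\|\cdot\|$. We denote its inner product by $(\cdot\mid\cdot)$. If $c'$ is the $|\cdot|$-nearest point to $c$ in a closed convex set $K$, then
$$|\zeta-c|^2\ge|c'-c|^2+|\zeta-c'|^2,\qquad\zeta\in K. \tag{2.2}$$

Fix an integer $W\ge100$. A *sample* of $Q$ is a finitely supported probability measure $\mu$ on pairs $(y,a)$ with $a=Qy$. Denote its mean by $(\bar y_\mu,\bar a_\mu)$, and put
$$F_\mu(\zeta)=\int\langle a,y-\zeta\rangle\,d\mu,\qquad C_\mu=F_\mu(\bar y_\mu)-\int\|a-\bar a_\mu\|^2d\mu,\qquad U_\mu=F_\mu+WC_\mu .$$
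The function $U_\mu$ is affine, with gradient $-\bar a_\mu$.

**Lemma 2.1.** *Let $\mu$ be a sample of $Q$.*

(i) *We have $C_\mu\ge0$. If $\zeta$ lies in the cuts of all points of the support of $\mu$, then*
$$\|\bar a_\mu\|^2\le U_\mu(\zeta),\qquad\|Q\bar y_\mu\|^2\le(1+1/W)\,U_\mu(\zeta).$$

(ii) *Let $v_1,\dots,v_k$ have mean $\bar v$ and satisfy $U_\mu(v_t)\le s$. Put*
$$y_t=\frac{W\bar y_\mu+v_t}{W+1},\qquad a_t=Qy_t,\qquad e_t(\zeta)=\langle a_t,v_t-\zeta\rangle-(W-1)\|a_t-\bar a_\mu\|^2 .$$
*For $\zeta$ in the cut of $(y_t,a_t)$,*
$$e_t(\zeta)\ge\|a_t-\bar a_\mu\|^2-\frac{Ws}{W+1}. \tag{2.3}$$
*Let $\beta$ give weight $1/k$ to each $(y_t,a_t)$, let $0\le\rho\le1$, and put $\mu'=(1-\rho)\mu+\rho\beta$. Then $\Gamma=\frac1k\sum_t\langle a_t,v_t-\bar v\rangle$ is nonnegative, and for all $\zeta\in H$,*
$$U_{\mu'}(\zeta)\le(1-\rho)U_\mu(\zeta)+\rho\Big(\frac1k\sum_te_t(\zeta)+\frac{Ws}{W+1}\Big)+\rho^2\Gamma. \tag{2.4}$$

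*Proof.* Let $\omega=\int\|a-\bar a_\mu\|^2d\mu$. For $a=Qy$ put
$$\begin{aligned}\Delta(y)&=\int\big(\langle a-a',y-y'\rangle-\|a-a'\|^2\big)\,d\mu(y',a')\\&=\langle a,y-\bar y_\mu\rangle+F_\mu(y)-\|a-\bar a_\mu\|^2-\omega .\end{aligned}$$
By (2.1), $\Delta\ge0$. At $y=\bar y_\mu$ this gives $\|Q\bar y_\mu-\bar a_\mu\|^2\le C_\mu$. The cuts give $F_\mu(\zeta)\ge\|\bar a_\mu\|^2$. Part (i) now follows from
$$\big(\|\bar a_\mu\|+\sqrt{C_\mu}\big)^2\le(1+1/W)\big(\|\bar a_\mu\|^2+WC_\mu\big).$$

For (ii), we have $W(y_t-\bar y_\mu)=v_t-y_t$ and $F_\mu(y_t)=(U_\mu(v_t)+W\omega)/(W+1)$. Hence
$$\langle a_t,y_t-\zeta\rangle+W\Delta(y_t)\le e_t(\zeta)-\|a_t-\bar a_\mu\|^2+\frac{Ws}{W+1}. \tag{2.5}$$
The left side is nonnegative on the cut, which proves (2.3). Since $C_\mu=\frac12\int\Delta\,d\mu$, expanding the corresponding double integral for $\mu'$ gives
$$C_{\mu'}=(1-\rho)^2C_\mu+\rho(1-\rho)\int\Delta\,d\beta+\rho^2C_\beta\le(1-\rho)C_\mu+\rho\int\Delta\,d\beta+\rho^2C_\beta .$$
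Also $\Gamma=(W+1)F_\beta(\bar y_\beta)\ge WC_\beta\ge0$. Together with (2.5), these estimates prove (2.4). □

The next lemma provides the points at which evaluations will be based. Put
$$\lambda=4(W-2),\qquad\theta=1/(W-1).$$

**Lemma 2.2.** *Let $|\cdot|$ be admissible, let $c'\in H$, and let $P\ge2$ be an integer. For $t=1,\dots,n$, suppose that a vector $\hat b_t$ is given before $v_t$ is chosen, and a vector $b_t$ afterwards. Define*
$$e_t(\zeta)=\langle b_t,v_t-\zeta\rangle-(W-1)\|b_t-\hat b_t\|^2,\qquad\Psi_t(\zeta)=|\zeta-c'|^2-\lambda\sum_{j<t}e_j(\zeta),$$
$$v_t=\operatorname*{argmin}_{\zeta\in H}\big\{\Psi_t(\zeta)+\lambda\langle\hat b_t,\zeta\rangle+2\theta(d_t\mid\zeta)\big\},$$
*where $d_1=\dots=d_P=0$ and $d_{t+P}=d_t+v_t-v_{t+1}$. Then, for all $\zeta\in H$ and $t\le n$,*
$$\lambda\sum_{j=1}^ne_j(\zeta)\le|\zeta-c'|^2, \tag{2.6}$$
$$\theta\sum_{j=t+1}^{t+P-1}|d_j|^2+\frac14|v_t-\zeta|^2\le\Psi_t(\zeta)+\frac{\lambda^2}2\|\hat b_t\|^2. \tag{2.7}$$

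*Proof.* We show by induction that $\Psi_t(v_t)\ge\theta\sum_{j=t}^{t+P-1}|d_j|^2$. This is clear for $t=1$. If it holds for $t$, the definition of $v_t$ gives
$$\begin{aligned}\Psi_t(\zeta)+\lambda\langle\hat b_t,\zeta-v_t\rangle&=\Psi_t(v_t)+2\theta(d_t\mid v_t-\zeta)+|v_t-\zeta|^2\\&\ge\theta\sum_{j=t+1}^{t+P-1}|d_j|^2+\theta|d_t+v_t-\zeta|^2+(1-\theta)|v_t-\zeta|^2 .\end{aligned} \tag{2.8}$$
Since $\lambda/(4(W-1))=1-\theta$, Young's inequality gives
$$-\lambda e_t(\zeta)\ge\lambda\langle\hat b_t,\zeta-v_t\rangle-(1-\theta)|v_t-\zeta|^2 .$$
Therefore
$$\Psi_{t+1}(\zeta)\ge\theta\sum_{j=t+1}^{t+P-1}|d_j|^2+\theta|d_t+v_t-\zeta|^2 .$$
For $t<n$, taking $\zeta=v_{t+1}$ continues the induction. For $t=n$ we obtain (2.6). Finally, (2.7) follows from (2.8), because $\theta\le1/4$ and $\lambda\langle\hat b_t,\zeta-v_t\rangle\le\frac12\lambda^2\|\hat b_t\|^2+\frac12|v_t-\zeta|^2$. □

## 3. Main Result

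**Theorem 3.1.** *Let $T_1,\dots,T_m$ be maximal monotone operators on a real Hilbert space $H$ with $Z\ne\emptyset$. Let $u\in H$, $D=\operatorname{dist}(u,Z)$ and $\varepsilon>0$, and let $W\ge\max\{m,100\}$ be an integer. There is a method, depending only on $u,\varepsilon,m,W$, that finds an $\varepsilon$-solution $x$ with at most*
$$\Big(1+\frac5{\sqrt W}\Big)\frac{D^2}{4\varepsilon^2}+\exp(W^{33})$$
*evaluations. Moreover, $\|x-P_Ku\|\le\varepsilon\exp(W^{33})$ for some closed convex set $K\supset Z$, where $P_K$ is the metric projection.*

*Proof.* Replacing each $Q_i$ by $\tau Q_i(\cdot/\tau)$ and $u$ by $\tau u$, for a suitable $\tau>0$, we may assume that $\varepsilon=\sqrt W+2$. Put
$$B=W^5,\quad P=W^8,\quad\rho=W^{-29},\quad\delta=\frac\rho{W+1},\quad L=W^{31},\quad\eta=W^{-33},$$
$$s_*=(W+1)(1+3/W),\qquad R_l=W^{72(L-l)},\qquad A_l=(1+3\eta)^{L-l}/\lambda\qquad(0\le l\le L).$$
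At every moment, $K$ denotes the intersection of all cuts obtained so far. Thus $K$ decreases and always contains $Z$.

**Step 1. States.** A *state of depth $0$* consists of a centre $c\in H$ and the norm $|\cdot|=\|\cdot\|$. For $1\le l\le L$, a *state of depth $l$* consists of an admissible norm $|\cdot|$, samples $\mu_i$ of $Q_i$ made of past evaluations, a centre $c$ lying in their cuts, and numbers $s_i$, such that

(a) $U_{\mu_i}(\zeta)\le s_i$ for all $i$, whenever $|\zeta-c|\le2R_l$;

(b) $\sum_i(s_i-s_*)_+^2\le1+W^9(1-\delta)^{l-1}$;

(c) $\|\bar y_{\mu_i}-\bar y_{\mu_j}\|\le1$ for all $i,j$.

By (b) and Lemma 2.1(i), every such state satisfies
$$\|\bar a_{\mu_i}\|^2\le s_i\le B. \tag{3.1}$$

A state of depth $L$ solves the problem. Indeed, $\delta(L-1)\ge W/2\ge9\ln W$, so (b) gives $s_i\le s_*+\sqrt2\le W+6$. Lemma 2.1(i) then gives $\|Q_i\bar y_{\mu_i}\|\le\sqrt W+1$. By (c), the point $x=\bar y_{\mu_1}$ is an $\varepsilon$-solution. The whole method stops as soon as such a state is reached.

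We prove the following assertion by downward induction on $l$.

*Claim. From a state of depth $l$, with at most $A_lR_l^2$ evaluations, one can either reach a state of depth $L$ or make*
$$V:=\min_{\zeta\in K}|\zeta-c|^2\ge R_l^2 .$$

For $l=L$ there is nothing to prove. Let $l<L$, and write
$$R=R_l,\qquad R'=R_{l+1},\qquad n=W^{104}R'^2=W^{-40}R^2 .$$
The procedure consists of *passes*. A pass is one block of $n$ evaluations, possibly followed by calls of the procedure for depth $l+1$. Before each block and each call, we return if $V\ge R^2$. Every pass starts from the given state of depth $l$ and the current set $K$.

**Step 2. The block.** At the start of a pass, let $c'$ be the $|\cdot|$-nearest point to $c$ in $K$, and let $V_0=|c'-c|^2<R^2$.

Let $(q_i)$ be the probability vector proportional to $((s_i-s_*)_+)$. If $l=0$, or if all these numbers vanish, take $q_i=1/m$. Choose a $P$-periodic sequence of indices $i_t$ in which $i$ occurs at least $\lfloor(P-m)q_i\rfloor+1$ times per period. The frequencies $p_i$ satisfy
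$$p_i\ge(1-m/P)\,q_i,\qquad p_i\ge1/P. \tag{3.2}$$
Run the rule of Lemma 2.2 for $n$ steps, noting that $P$ divides $n$. At step $t$, with $i=i_t$, evaluate $a_t=Q_iy_t$, where
$$\begin{array}{llll}y_t=\dfrac{W\bar y_{\mu_i}+v_t}{W+1},&\hat b_t=\bar a_{\mu_i},&b_t=a_t&\text{if }l\ge1,\\[2mm] y_t=v_t,&\hat b_t=0,&b_t=a_t/(2W)&\text{if }l=0.\end{array}$$
If $l=0$, then for $\zeta$ in the cut of $(y_t,a_t)$,
$$e_t(\zeta)\ge\frac{\langle a_t,y_t-\zeta\rangle}{4W}\ge W\|b_t\|^2. \tag{3.3}$$
If $l\ge1$ and $|v_t-c|\le2R$, then (a), (2.3) and (3.1) give, for $\zeta$ in that cut,
$$e_t(\zeta)\ge\|b_t-\hat b_t\|^2-B. \tag{3.4}$$

If after the block $|\zeta-c'|^2\ge\lambda n$ for all $\zeta\in K$, the pass ends. By (2.2), $V$ has then increased by at least $\lambda n$.

Otherwise, take $\zeta^*\in K$ with $|\zeta^*-c'|^2<\lambda n$. We show by induction on $t$ that
$$|v_t-c'|^2\le18\lambda nB\le R^2,\qquad\text{and hence}\quad|v_t-c|\le2R. \tag{3.5}$$
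If this holds before step $t$, then (3.1), (3.3) and (3.4) give
$$\Psi_t(\zeta^*)+\tfrac12\lambda^2\|\hat b_t\|^2\le\lambda n+\lambda nB+\tfrac12\lambda^2B\le2\lambda nB .$$
Thus $|v_t-\zeta^*|^2\le8\lambda nB$ by (2.7), which proves (3.5). For $l=0$ the left side above is at most $\lambda n$, so
$$|v_t-c'|^2\le9\lambda n\qquad(l=0). \tag{3.6}$$

At $t=n$, inequality (2.7) also gives $|d_{n+j}|^2\le2\lambda nB/\theta\le8W^7n$ for $1\le j<P$. Here $d_{n+j}$ is the sum of $v_t-v_{t+1}$ over $t\le n$ with $t\equiv j\pmod P$. Hence the means of $v_t$ over any two residue classes differ in norm by at most $P^2(8W^7/n)^{1/2}\le1$. Let $\bar v_i$ be the mean of the $v_t$ with $i_t=i$, and let $\bar v$ be the mean of all $v_t$. We obtain
$$\|\bar v_i-\bar v_j\|\le1,\qquad\|\bar v_i-\bar v\|\le1. \tag{3.7}$$

**Step 3. The rest of the pass.** Let $\beta_i$ give equal weight to the evaluations with $i_t=i$, and let $E_i$ be the mean of the corresponding functions $e_t$. Put
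$$E=\sum_ip_iE_i=\frac1n\sum_te_t .$$
Set $\mu_i'=(1-\rho)\mu_i+\rho\beta_i$ if $l\ge1$, and $\mu_i'=\beta_i$ if $l=0$. With $\gamma=(2R'W/\rho)^2$, define the convex function
$$\Phi(\zeta)=|\zeta-c|^2+\lambda n\,(1-E(\zeta))_++\gamma\sum_i\big(B-U_{\mu_i'}(\zeta)\big)_+^2 .$$
On $K$ we have $E\ge-B$ and $U_{\mu_i'}\ge0$. In particular, the last term is at most $\gamma mB^2\le4W^{71}R'^2\le\eta\lambda n$ there. Using (2.2) and (2.6) for the lower bound, we obtain
$$V_0+\lambda n\le\min_K\Phi\le V+\lambda n(B+2) \tag{3.8}$$
throughout the rest of the pass.

We now repeat the following operation. Let $v$ minimize $\Phi$ on the current set $K$.

*Case 1: $E(v)>1$.* The pass ends. The second term of $\Phi$ vanishes near $v$. By convexity, $v$ also minimizes the sum of the other two terms on $K$. Hence
$$V\ge\min_K\Phi-\eta\lambda n. \tag{3.9}$$

*Case 2: $E(v)\le1$.* Unless $V\ge R^2$, we call the procedure for depth $l+1$. We give it the samples $\mu_i'$, the centre $v$, and
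$$s_i'=U_{\mu_i'}(v)+\rho/W,\qquad|\xi|_*^2=|\xi|^2+\gamma\sum_i\langle\bar a_{\mu_i'},\xi\rangle^2 .$$

**Step 4. These data form a state of depth $l+1$.** If $|\zeta-v|_*\le2R'$, then
$$|\langle\bar a_{\mu_i'},\zeta-v\rangle|\le2R'/\sqrt\gamma=\rho/W,$$
which proves (a). The point $\bar y_{\mu_i'}$ equals $\bar v_i$ if $l=0$, and $(1-\delta)\bar y_{\mu_i}+\delta\bar v_i$ if $l\ge1$. So (c) follows from (3.7).

To prove (b), let $\Gamma_i$ be the mean of $\langle b_t,v_t-\bar v_i\rangle$ over the steps with $i_t=i$. It is nonnegative by Lemma 2.1. By (3.7) and (2.6) at $\zeta=\bar v$,
$$\sum_ip_i\Gamma_i\le\frac{|\bar v-c'|^2}{\lambda n}+\frac{W-1}n\sum_t\|b_t-\hat b_t\|^2+\frac1n\sum_t\|b_t\|. \tag{3.10}$$

Suppose first that $l=0$. From (3.3) and $E(v)\le1$ we get $\frac1n\sum_t\|b_t\|^2\le1/W$. By (3.6), the right side of (3.10) is at most $11$. Since $p_i\ge1/(2W)$ and $E_i(v)\ge0$, it follows that $\Gamma_i\le22W$ and $E_i(v)\le2W$. Moreover, $F_{\beta_i}(v)\le4WE_i(v)$ by (3.3), and $C_{\beta_i}\le2W\Gamma_i$. Thus
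$$s_i'\le8W^2+44W^3+1\le W^4,$$
which gives (b).

Suppose now that $l\ge1$. From (3.4) and $E(v)\le1$ we get $\frac1n\sum_t\|b_t-\hat b_t\|^2\le B+1$. By (3.1) and (3.5), the right side of (3.10) is at most
$$18B+(W-1)(B+1)+2\sqrt{B+1}\le2W^6 .$$
Hence $\rho\Gamma_i\le2\rho PW^6\le1/W$. By (3.8), $|v-c|\le2R$, so (a) applies to $v$ as well as to every $v_t$. Inequality (2.4) gives
$$s_i'\le(1-\delta)s_i+\rho\big(E_i(v)+2/W\big).$$
Put $w_i=(s_i-s_*)_+$ and $g_i=E_i(v)-1-1/W$. Then
$$s_i'-s_*\le(1-\delta)w_i+\rho g_i. \tag{3.11}$$
The numbers $E_i(v)+B$ are nonnegative, and their $p$-weighted mean is at most $1+B$. By (3.2), each is at most $P(1+B)$, so $|g_i|\le2W^{13}$. By (3.2) again,
$$\sum_iq_iE_i(v)\le1+\frac{m(1+B)}{P-m}\le1+\frac1W .$$
The choice of $q$ therefore gives $\sum_iw_ig_i\le0$. From (3.11),
$$\sum_i(s_i'-s_*)_+^2\le(1-\delta)^2\sum_iw_i^2+4\rho^2W^{27}\le(1-\delta)\sum_iw_i^2+\delta .$$
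This proves (b) at depth $l+1$.

**Step 5. Counting evaluations.** On the ball $|\zeta-v|_*\le R'$ we have $U_{\mu_i'}\le s_i'\le B$. Thus $\Phi-|\cdot|_*^2$ is convex on this ball, and for its points in $K$,
$$\Phi(\zeta)\ge\Phi(v)+|\zeta-v|_*^2 .$$
By convexity along segments from $v$, we have $\Phi\ge\Phi(v)+R'^2$ at all points of $K$ outside the open ball. A call that returns has removed this open ball from $K$. It has therefore increased $\min_K\Phi$ by at least $R'^2$.

Assign a credit $\lambda n$ to each block and a credit $R'^2$ to each call. Each of them uses at most $A_{l+1}$ evaluations per unit of credit, by the induction hypothesis and $A_{l+1}\ge1/\lambda$.

If a pass has reached Step 3 and accumulated credit $G$, then $\min_K\Phi\ge V_0+G$. By Step 2 and (3.9), every completed pass with credit $G$ increases $V$ by at least $(1-\eta)G$. By (3.8), the credit of a pass still in progress is at most $V-V_0+\lambda n(B+2)$.

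Whenever a block or a call begins, we have $V<R^2$, and its own credit is at most $\lambda n$. The total credit, including that block or call, is thus at most
$$\frac{R^2+\lambda n(B+3)}{1-\eta}\le\frac{1+\eta}{1-\eta}R^2\le(1+3\eta)R^2 .$$
Each credit is at least $1$, so the procedure terminates, after at most $A_lR^2$ evaluations. The Claim is proved.

**Step 6. Conclusion.** Start with $K=H$. Apply the Claim repeatedly at depth $0$, each time with centre $c=P_Ku$. By (2.2), every application that returns increases $\operatorname{dist}(u,K)^2$ by at least $R_0^2$. This quantity never exceeds $D^2$. Hence a state of depth $L$ is reached after at most
$$A_0(D^2+R_0^2)\le\frac{e^{1/W}(\sqrt W+2)^2}{W-2}\cdot\frac{D^2}{4\varepsilon^2}+R_0^2$$
evaluations. For $W\ge100$, the first factor on the right is at most $1+5/\sqrt W$, and $R_0^2\le\exp(W^{33})$.

Finally, the output $x$ is a convex combination of points $v_t$ from the $L$ nested passes that produced the final state. At depth $l$, these points and the next centre lie within $2R_l$ of the current centre. So $x$ lies within $2\sum_lR_l\le3R_0\le\varepsilon\exp(W^{33})$ of the last centre of depth $0$. That centre is the projection of $u$ onto a closed convex set containing $Z$. □

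The constant $1/4$ cannot be improved. The proof uses the resisting oracle of Nemirovsky and Yudin [16] and a shift operator like the one in [6].

**Theorem 3.2.** *Let $H$ be infinite-dimensional and let $m\ge2$. Then $N(m,\kappa)\ge\kappa^2/4-1$. The bound also holds for the number of queries when each query $y$ returns all of $J_1y,\dots,J_my$.*

*Proof.* Let $u=0$ and $D=\kappa\varepsilon$, and consider a method with $k$ queries. Put $\sigma=D/\sqrt{k+1}$. For orthonormal vectors $e_0,\dots,e_{k+1}$, define
$$S_\pm x=\sigma e_1+\sum_{j=1}^k\langle x,e_j\rangle e_{j+1}\pm\big(\langle x,e_{k+1}\rangle-\sigma\big)e_0 .$$
Both maps are nonexpansive and fix $\sigma(e_1+\dots+e_{k+1})$, which has norm $D$. Take $J_1=(I+S_+)/2$, and $J_i=(I+S_-)/2$ for $i\ge2$.

Choose $e_j$ after the $j$th query, orthogonal to all queries made so far. The $j$th answer then depends only on $e_0,\dots,e_j$. Choose $e_{k+1}$ orthogonal to all queries and to the output $x$. Then $\|J_1x-J_2x\|=\sigma$, so one of the residuals is at least $\sigma/2$. Thus $k+1\ge\kappa^2/4$. □

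Next we show that the additive term in Theorem 3.1 cannot be made polynomial in $m$, even if $1/4$ is replaced by a larger constant. The device of giving each new constraint to an operator that was not recently evaluated comes from Woodworth and Srebro [17].

**Theorem 3.3.** *Let $H$ be infinite-dimensional and let $A>0$. For every sufficiently large $m$ there is $\kappa$ such that*
$$N(m,\kappa)>A\kappa^2+2^{m^{1/7}} .$$

*Proof.* Take $u=0$ and put
$$k=\lfloor(m-1)/5\rfloor,\quad h=\lfloor m^{1/7}\rfloor,\quad M=2^h-1,\quad\beta=k^{-1/2},\quad\varepsilon=\frac{\sqrt\beta}{100h}.$$
Number the vertices of the complete binary tree with $h$ levels as $1,\dots,M$ in preorder. For $p\ge2$, let $s(p)$ be the parent of $p$, and put $\ell_p=p-s(p)$. The vertex $p-1$ is $s(p)$ or a descendant of $s(p)$. The values $\ell_p$ of two siblings sum to at most the size of their parent's subtree, so $\sum_p\ell_p\le hM$. Colour the edges with three colours so that adjacent edges have different colours.

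We first define two maps $\mathbb R^2\to\mathbb R^3$. Write $(|a|,|b|)=t(\cos\varphi,\sin\varphi)$ with $t\ge0$ and $0\le\varphi\le\pi/2$. Put
$$\alpha=\beta\pi/4,\qquad g=\varphi+\beta(\pi/4-\varphi),\qquad\psi=\sqrt\beta\,\min\{\varphi,|\pi/4-\varphi|\},$$
$$G_0(a,b)=t(\cos\alpha,\sin\alpha,0),\qquad G_1(a,b)=t(\cos g\cos\psi,\ \sin g\cos\psi,\ \sin\psi).$$
As functions of $\varphi$, both unit vectors have speed at most $1$, since $(1-\beta)^2+\beta\le1$. By the law of cosines, $G_0$ and $G_1$ are nonexpansive. They agree when $b=0$, and
$$G_0(1,\tan\alpha)=(1,\tan\alpha,0),\qquad G_1(1,1)=(1,1,0).$$

**The operators.** Form five disjoint groups of $k$ indices from $\{2,\dots,m\}$: one for each parity and one for each colour. We use orthonormal coordinates $y,x_1,\dots,x_M$, together with the chain coordinates introduced below. Let $J_1$ be the projection onto $\{x_1=1,\ y=0\}$. For $i\ge2$ let $J_i=(I+S_i)/2$, where for each $p\ge2$ we prescribe the following.

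* For one index $i$ in the group of the parity of $p$, the map $S_i$ exchanges $x_{p-1}$ and $x_p$.
* Each index $i$ in the group of the colour of the edge $(s(p),p)$ has its own chain of coordinates $w_1,\dots,w_{\ell_p}$. One of these indices is *special*, and its last coordinate $w_{\ell_p}$ is $x_p$ itself. The map $S_i$ replaces each $w_{j+1}$ by $w_j$. It replaces $(x_{s(p)},w_1)$ by the first two components of $G(x_{s(p)},w_{\ell_p})$. Here $G=G_1$ for the special index, and $G=G_0$ otherwise.

The $y$-coordinate of $S_ix$ is the Euclidean norm of the vector of third components produced by the chains of $i$. All other coordinates are unchanged. For each $i$ these operations act on disjoint sets of coordinates, so $S_i$ is nonexpansive.

A common fixed point is obtained by setting $y=0$, all $x_p$ and all special chains equal to $1$, and the other chains equal to $\tan\alpha\le\beta$. Its squared norm is at most $M+(1+k\beta^2)hM\le3hM$. We may therefore take
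$$\kappa^2=3hM/\varepsilon^2=3\cdot10^4h^3\sqrt k\,M .$$

**Every $\varepsilon$-solution has $x_M>0$.** Such a point satisfies $|x_1-1|\le\varepsilon$, $|y|\le\varepsilon$ and $|x_p-x_{p-1}|\le2\varepsilon$. Also, the third component of $G_1(x_{s(p)},x_p)$ is at most $3\varepsilon$. Let $\tau=1/(4h)$. We prove by induction on $p$ that
$$x_p\ge(1-2\tau)\,x_{s(p)} .$$
Since $(1-2\tau)^h\ge1/2$, the induction hypothesis gives $X:=x_{s(p)}\ge2/5$ and $x_{p-1}\ge X/2$. Hence $x_p\ge X/4$, and the angle $\varphi$ of $(X,x_p)$ is at least $\tau$. If $\varphi\le\pi/4-\tau$, the third component would be at least $\frac25\sin(\sqrt\beta\,\tau)\ge5\varepsilon$, which is impossible. Therefore
$$x_p/X\ge\tan(\pi/4-\tau)\ge1-2\tau .$$

**The resisting oracle.** Consider a method with $(k-1)(M-1)$ evaluations. Divide them into rounds $2,\dots,M$ of $k-1$ evaluations each. The directions of $x_1$ and $y$ are fixed at the start. Every later direction is chosen orthogonal to all earlier directions and queries, so a coordinate vanishes on all queries made before its direction is chosen.

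For each chain belonging to $(p,i)$, choose the direction of $w_j$ after the $j$th query to $J_i$ in rounds $s(p)+1,\dots,p$. During these rounds, answer using $G_0$ for the chains of $p$. Until the end of round $p$, answer without exchanging $x_{p-1}$ and $x_p$.

At the end of round $p$, assign the exchange to an index in its group that was not evaluated in that round. Declare special an index in the colour group that was evaluated fewer than $\ell_p$ times in rounds $s(p)+1,\dots,p$. Both indices exist by counting. The last direction of the special chain has not yet been chosen. Choose it now as the direction of $x_p$, and choose all remaining chain directions for $p$.

These choices agree with the earlier answers. Before round $p$, both exchanged coordinates were zero. Before round $s(p)+1$, all inputs of the chains of $p$ were zero. In rounds $s(p)+1,\dots,p$, the last coordinate of the special chain was zero in every query and answer, and $G_0=G_1$ on such inputs.

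Finally, choose the direction of $x_M$ orthogonal to the output as well. The output is then not an $\varepsilon$-solution, so $N(m,\kappa)>(k-1)(M-1)$. Both $\kappa^2$ and $2^{m^{1/7}}$ are $o(kM)$ as $m\to\infty$, and the theorem follows. □

We now return to the point computed by (1.1).

**Theorem 3.4.** *Let $T_1,\dots,T_m$ be maximal monotone operators on $H$ with $Z\ne\emptyset$, and let $f:H\to H$ be a contraction. Given $x_0\in H$, let $x_{k+1}$ be the output of Theorem 3.1 for*
$$u=f(x_k),\qquad\varepsilon=\varepsilon_k=2^{-k},\qquad W=\max\{m,100\}.$$
*Then $\{x_k\}$ converges strongly to the point $z=P_Zf(z)$. The total number $N_k$ of resolvent evaluations used to obtain the $\varepsilon_k$-solution $x_{k+1}$ satisfies*
$$\limsup_{k\to\infty}\varepsilon_k^2N_k\le\tfrac12\|f(z)-z\|^2 .$$

*Proof.* Let $q<1$ be a Lipschitz constant of $f$. The point $z$ exists and is unique because $P_Zf$ is a contraction. Theorem 3.1 gives closed convex sets $K_k\supset Z$ such that $c_k=P_{K_k}f(x_k)$ satisfies $\|x_{k+1}-c_k\|\to0$. Since $z\in K_k$,
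$$\|c_k-z\|^2\le\langle f(x_k)-z,c_k-z\rangle\le q\|x_k-z\|\,\|c_k-z\|+\langle f(z)-z,c_k-z\rangle. \tag{3.12}$$
In particular, $\|c_k-z\|\le q\|x_k-z\|+\|f(z)-z\|$, so both sequences are bounded.

Since $Q_ix_k\to0$ for every $i$, all their weak cluster points lie in $Z$. Hence $\limsup_k\langle f(z)-z,c_k-z\rangle\le0$. With $a=\limsup_k\|x_k-z\|$, inequality (3.12) gives $a^2\le qa^2$. Thus $x_k\to z$.

It follows that $\operatorname{dist}(f(x_k),Z)\to\|f(z)-z\|$. By Theorem 3.1,
$$N_k\le\frac38\sum_{j=0}^k4^j\operatorname{dist}(f(x_j),Z)^2+(k+1)\exp(W^{33}).$$
Multiplying by $4^{-k}$ and letting $k\to\infty$ completes the proof. □

For large $\kappa$, take $W=\lfloor(\ln\kappa)^{1/33}\rfloor$ in Theorem 3.1, so that the additive term is at most $\kappa$. Together with Theorem 3.2, this gives (1.2) in the following uniform form.

**Corollary 3.1.** *In an infinite-dimensional real Hilbert space,*
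$$N(m,\kappa)=\Big(\frac14+o(1)\Big)\kappa^2\qquad(\kappa\to\infty),$$
*uniformly for $2\le m\le(\ln\kappa)^{1/33}$.*

## REFERENCES

[1] Rockafellar, R.T.: *Monotone operators and the proximal point algorithm.* SIAM J. Control Optim. **14**, 877–898 (1976)

[2] Xu, H.K.: *Iterative algorithms for nonlinear operators.* J. Lond. Math. Soc. **66**, 240–256 (2002)

[3] Eslamian, M.: *Rockafellar's proximal point algorithm for a finite family of monotone operators.* U.P.B. Sci. Bull., Ser. A **76** (2014)

[4] Moudafi, A.: *Viscosity approximation methods for fixed-points problems.* J. Math. Anal. Appl. **241**, 46–55 (2000)

[5] Lieder, F.: *On the convergence rate of the Halpern-iteration.* Optim. Lett. **15**, 405–418 (2021)

[6] Park, J., Ryu, E.K.: *Exact optimal accelerated complexity for fixed-point iterations.* International Conference on Machine Learning (2022)

[7] Censor, Y., Nisenbaum, A., Reich, S.: *Remotest operator control string-averaging methods in feasibility-seeking.* arXiv:2611.30201 (2026)

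[8] Barros, P., Guigues, V., Behling, R., Santos, L.-R.: *New operator designs for Halpern iterations with explicit rates under Hölder error bounds.* arXiv:2601.14451 (2026)

[9] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: *Thinking inside the ball: near-optimal minimization of the maximal loss.* Conference on Learning Theory (2021); arXiv:2105.01778

[10] Solodov, M.V., Svaiter, B.F.: *Forcing strong convergence of proximal point iterations in a Hilbert space.* Math. Program. **87**, 189–202 (2000)

[11] Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: *ε-Enlargements of maximal monotone operators: theory and applications.* In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, 25–43. Kluwer, Dordrecht (1999)

[12] Rakhlin, A., Sridharan, K.: *Online learning with predictable sequences.* Conference on Learning Theory (2013)

[13] Malitsky, Y., Tam, M.K.: *Resolvent splitting for sums of monotone operators with minimal lifting.* Math. Program. **201**, 231–262 (2023)

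[14] Blackwell, D.: *An analog of the minimax theorem for vector payoffs.* Pacific J. Math. **6**, 1–8 (1956)

[15] Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)

[16] Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York (1983)

[17] Woodworth, B., Srebro, N.: *Tight complexity bounds for optimizing composite objectives.* Advances in Neural Information Processing Systems **29** (2016)
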